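# Duality and Equilibrium in TCP/IP Networks With Static and Dynamic Link Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—When routing is driven by congestion prices alone, TCP/IP is known to have an equilibrium exactly when single-path utility maximization has no duality gap. We extend this theorem to link costs that also have a static component, on arbitrary networks, for strictly concave utilities with infinite slope at zero. With logarithmic utilities and no binding peak rates, every equilibrium is Pareto optimal in path costs, even against multipath routing, and we give a sharp bound on its loss of utility. If peak rates are small relative to capacities, a slight reduction of the capacities always produces an exact single-path equilibrium. The size of the reduction is optimal up to a constant factor for prescribed path sets. Finally, with a static component, equilibria need not maximize any strictly increasing, capacity-independent objective, approximate equilibria are PPAD-hard to find, and convergence is PSPACE-hard to decide.**

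***Index Terms*—Congestion control, discrepancy, duality gap, routing, utility maximization.**

## I. Introduction

Congestion control and routing are coupled through link prices. Wang, Li, Low, and Doyle [1] model this coupling by letting TCP-AQM set a price $p_l$ on each link and letting IP choose minimum-cost paths under the link costs $ap_l+b\tau_l$, where $\tau_l$ is static. Their main theorem treats $b=0$: an equilibrium exists precisely when utility maximization over rates and single-path routes has no duality gap, and it then solves that problem.

They also show that $b=0$ can make routing unstable, so the case $a,b>0$ is the one of practical interest. For this case they leave open whether an equilibrium exists in a general network, whether it optimizes anything, and when it is stable. The obstacle is that a source now picks its route by one quantity and its rate by another. This paper addresses these questions without changing how sources respond to prices.

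### A. Summary

Throughout, $a>0$ and utilities are strictly concave with infinite slope at zero.

We construct a family of primal and dual problems whose smallest gap vanishes if and only if an equilibrium exists, for every $b\ge0$ (Section III). The equilibria are exactly the primal-dual solutions with zero gap. At $b=0$ this gives Theorems 1 and 2 of [1]. For logarithmic utilities without binding peak rates, the family can be replaced by one vector optimization problem, that of minimizing the sources' path costs. In the same setting, the weighted geometric mean of the equilibrium rates is within a factor $1+\beta$ of the multipath optimum, for an explicit $\beta$ proportional to $b/a$. This factor is sharp.

Next we show that the gap can be closed whenever sources are small (Section IV). Suppose paths have at most $h$ links, rates are at most $M$, and capacities are at least $c_{\min}>22M\sqrt h$. Then lowering each capacity by a suitable fraction, at most $22M\sqrt h/c_{\min}$, yields an exact single-path equilibrium. For prescribed path sets, the constant $22$ cannot be replaced by $1/3$.

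Lastly, we show why these results take the form they do (Section V). For $b>0$, no strictly increasing, capacity-independent scalar objective can replace aggregate utility on all networks. Approximate equilibria are PPAD-hard to compute even if traffic may be split, and convergence of the routing iteration is PSPACE-hard to decide.

### B. Related Work

The closest work is by Pongsajapan and Low [2]. They show that for $b>0$ an equilibrium need not maximize aggregate utility. They restore optimality by passing to a class of delay-sensitive utilities, which changes the rate control, and they give a sufficient condition for stability. Cominetti and Guzmán [3] obtain a convex program in a multipath model where rates respond to the delays that guide routing. Harks [4] extends the duality-gap criterion to resource allocation games with additive prices. To our knowledge, none of these characterizes the equilibria of the original model of [1] when $a,b>0$.

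For $b=0$, the size of the duality gap is estimated in [5], [6], and near-optimality with many users is studied in [7]. A small positive gap, however, still means that TCP/IP has no equilibrium.

Several of our methods come from economics. Fixing each agent's welfare level to obtain an additive problem underlies Luenberger's optimality principles [8] and the equilibrium existence duality of Baldwin et al. [9]. Theorem 2 adapts the proof of the first welfare theorem, using the budget interpretation of logarithmic utility [10]. A different market with delay-minimizing agents appears in [11]. Perturbing supplies to obtain an equilibrium follows Budish [12] and Nguyen and Vohra [13].

Our rounding uses the binary-digit method of [14], in a multiple-choice form as in [15], together with the recent solution of the Komlós problem [16], [17]. Hadamard matrices are the standard source of discrepancy lower bounds [18]. Our PPAD reduction starts from Pure-Circuit [19]. Hardness is known in other routing models, including games with player-specific costs [20] and BGP [21]. In our instances all sources have the same utility function and see the same link costs.

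## II. Model

Inequalities between vectors are componentwise.

### A. Network

There are $L$ links, with capacities $c>0$ and static costs $\tau>0$, and $N$ sources. Source $i$ has a nonempty set $\mathcal H^i$ of available paths, each written as a nonzero vector $r\in\{0,1\}^L$. A single-path routing $R\in\mathcal R_s$ is a matrix with columns $r^i\in\mathcal H^i$. A multipath routing $R\in\mathcal R_m$ has columns $r^i\in\operatorname{conv}\mathcal H^i$.

Each utility $U_i$ is differentiable, increasing, and strictly concave on $(0,\infty)$, with $U_i'(0+)=\infty$. Source $i$ has a finite peak rate $M_i$. A pair $(R,x)$ is *feasible* if $0<x_i\le M_i$ and $Rx\le c$. Peak rates are *inactive* if $M_i>\sum_lc_l$ for all $i$. They then constrain nothing, and the model is that of [1].

Let $V(R)$ be the maximum of $\sum_iU_i(x_i)$ over rates feasible for $R$. Let $V_{\rm sp}$ and $V_{\rm mp}$ be the maxima of $V(R)$ over $\mathcal R_s$ and $\mathcal R_m$.

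We also use a more general form of splitting. An *allocation* $(w,x)$ places a fraction $w_{ir}\ge0$ of source $i$ on path $r\in\mathcal H^i$, at rate $x_{ir}\in(0,M_i]$, with $\sum_rw_{ir}=1$. Its load is
$$y=\sum_{i,r}w_{ir}x_{ir}\,r,$$
and it is feasible if $y\le c$. Multipath routings correspond to rates $x_{ir}$ that do not depend on $r$. By Jensen's inequality, the maximum of $\sum_{i,r}w_{ir}U_i(x_{ir})$ over feasible allocations is again $V_{\rm mp}$.

### B. TCP-AQM/IP

For $q\in\mathbb R$, define the surplus
$$S_i(q)=\max_{0<x\le M_i}\big(U_i(x)-qx\big),$$
and let $D_i(q)$ be the maximizer. The function $D_i$ is positive, continuous, and nonincreasing, and tends to $0$ as $q\to\infty$. Since $S_i'=-D_i$, the function $S_i$ is continuous and strictly decreasing.

Divide link costs by $a>0$ and put
$$\theta=b/a,\qquad T(r)=\theta\,\tau^Tr,\qquad m_i(p)=\min_{r\in\mathcal H^i}\big(p^Tr+T(r)\big).$$
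In each period, given $R\in\mathcal R_s$, TCP-AQM produces rates and prices with
$$x_i=D_i(p^Tr^i)\quad\text{for all }i, \tag{1}$$
$$p\ge0,\qquad Rx\le c,\qquad p^T(c-Rx)=0. \tag{2}$$
Every source then moves to a minimum-cost path. As in [1, (17)–(18)], $(R,x,p)$ is an *equilibrium* if it satisfies (1), (2), and
$$p^Tr^i+T(r^i)=m_i(p)\quad\text{for all }i. \tag{3}$$
A *split equilibrium* is an allocation together with prices such that (2) holds with $y$ in place of $Rx$, and (1) and (3) hold on every path with $w_{ir}>0$.

## III. Duality for General Link Costs

In this section we characterize existence and optimality of equilibria for every $b\ge0$.

### A. Main Results

For a vector $\lambda\in\mathbb R^N$ of target path costs, consider the primal problem
$$P_s(\lambda)=\max_{\substack{R\in\mathcal R_s\\ (R,x)\text{ feasible}}}\ \sum_i\Big(U_i(x_i)-S_i\big(\lambda_i-T(r^i)\big)\Big). \tag{4}$$
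Its objective is aggregate utility, less a penalty that increases with the static cost of each route. Let $P_m(\lambda)$ be the supremum of
$$J_\lambda(w,x)=\sum_{i,r}w_{ir}\Big(U_i(x_{ir})-S_i\big(\lambda_i-T(r)\big)\Big)$$
over feasible allocations. The dual problem is the linear program
$$Q(\lambda)=\min_{p\ge0}\ c^Tp\quad\text{s.t. } p^Tr+T(r)\ge\lambda_i\ \text{ for all } i,\ r\in\mathcal H^i. \tag{5}$$
Define the *gap* of the network by
$$\Gamma=\inf_{\lambda}\big(Q(\lambda)-P_s(\lambda)\big).$$

**Theorem 1:** Let $a>0$ and $b\ge0$.

1) $P_s(\lambda)\le P_m(\lambda)\le Q(\lambda)$ for all $\lambda$, and $P_m(\lambda)=Q(\lambda)$ for at least one $\lambda$.
2) $(R,x,p)$ is an equilibrium if and only if $(R,x)$ solves (4) and $p$ solves (5) for some $\lambda$ with $P_s(\lambda)=Q(\lambda)$. In that case $\lambda=m(p)$ and $P_s(\lambda)=P_m(\lambda)$.
3) An equilibrium exists if and only if $\Gamma=0$.
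4) If $b=0$, then (4) is single-path utility maximization up to an additive constant, and $\Gamma=V_{\rm sd}-V_{\rm sp}=V_{\rm mp}-V_{\rm sp}$. Here $V_{\rm sd}$ is the Lagrangian dual value of that problem.

By part 1, the gap is caused entirely by the restriction to single paths, whatever the value of $b$.

*Example 1: Two Parallel Links:* One source, with utility $\log x$ and inactive peak rate, chooses between two links of capacity $1$ with static costs $T_1$ and $T_1+\delta$, where $\delta\ge0$. The first link is optimal in (4). With $q=\lambda-T_1$, we have $Q-P_s=q^++(q-\delta)^++S(q)$. Minimizing over $q$ gives
$$\Gamma=\begin{cases}\log2-\delta,&0\le\delta\le1/2,\\ \delta-1-\log\delta,&1/2\le\delta\le1,\\ 0,&\delta\ge1.\end{cases}$$
The gap starts at the value $\log2$ of [1, Example 1] and vanishes exactly when the static difference is large enough to hold the source on the first link. □

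The objective in (4) depends on $\lambda$, whose equilibrium value depends on the capacities. Section V shows that a scalar objective cannot avoid such dependence. A vector objective can, when $U_i=\alpha_i\log x_i$. Put $\bar\alpha=\sum_i\alpha_i$ and
$$C_i(R,x)=\frac{\alpha_i}{x_i}+T(r^i),\qquad \Pi=\{p\ge0: c^Tp=\bar\alpha\}.$$
If TCP-AQM runs on any routing $R\in\mathcal R_s$ with inactive peak rates, then $C_i$ is the resulting path cost of source $i$. The primal problem is now to minimize the vector $C(R,x)$, and the dual problem is to maximize the vector $m(p)$ over $\Pi$.

**Theorem 2:** Let $a>0$, $b\ge0$, and $U_i=\alpha_i\log x_i$, with inactive peak rates.

1) For $R\in\mathcal R_s$, the triple $(R,x,p)$ is an equilibrium if and only if $(R,x)$ is feasible, $p\in\Pi$, and $C(R,x)=m(p)$.
2) Every equilibrium $(R,x,p)$ is Pareto optimal for both problems, even against multipath routing. That is, if $(R',x')$ is feasible with $R'\in\mathcal R_m$ and $C(R',x')\le C(R,x)$, then equality holds. Likewise, if $p'\in\Pi$ and $m(p')\ge m(p)$, then equality holds.
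3) If all sources have the same path set, an equilibrium exists if and only if
$$\min_{\substack{R\in\mathcal R_s\\ (R,x)\text{ feasible}}}\ \max_iC_i(R,x)=\max_{p\in\Pi}m_1(p),$$
and every equilibrium solves both problems.

For TCP Vegas, utilities are logarithmic and prices are queueing delays [22]. If $\tau_l$ is propagation delay and $a=b$, then $C_i$ is total path delay. So at an equilibrium of Vegas with minimum-delay routing, no rerouting can lower the delay of one source without raising that of another, even after rates and queues have readjusted.

The next result bounds the loss in the original aggregate utility. We allow reduced capacities for use in Section IV. The value $V_{\rm mp}$ always refers to the full capacities $c$.

**Theorem 3:** Let $0\le\varepsilon<1$, and let $(R,x,p)$ be an equilibrium for capacities $c'$ with $(1-\varepsilon)c\le c'\le c$. Then
$$V_{\rm mp}-\sum_iU_i(x_i)\le\theta\tau^Tc+\frac{\varepsilon}{1-\varepsilon}\sum_ix_iU_i'(x_i). \tag{6}$$
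If $U_i=\alpha_i\log x_i$ and $\beta=\theta\tau^Tc/\bar\alpha$, then
$$V_{\rm mp}-\sum_iU_i(x_i)\le\bar\alpha\log\Big(\frac1{1-\varepsilon}+\beta\Big). \tag{7}$$
For $\varepsilon=0$, the bound (7) is best possible for every $\beta$.

For Vegas with $a=b$, the number $\beta$ is the network's total bandwidth-delay product divided by its total backlog.

### B. Proofs

Theorem 1 rests on an identity and a fixed-point argument, which we give first.

**Lemma 4:** Let $(w,x)$ be a feasible allocation and let $p$ be feasible for (5). Then $J_\lambda(w,x)\le c^Tp$. Equality holds if and only if $(w,x,p)$ is a split equilibrium and $\lambda=m(p)$.

*Proof:* Write $q_r=p^Tr$. Since $p^Ty=\sum_{i,r}w_{ir}q_rx_{ir}$,
$$\begin{aligned}c^Tp-J_\lambda(w,x)={}&p^T(c-y)+\sum_{i,r}w_{ir}\big[S_i(q_r)-U_i(x_{ir})+q_rx_{ir}\big]\\&+\sum_{i,r}w_{ir}\big[S_i(\lambda_i-T(r))-S_i(q_r)\big].\end{aligned}$$
The first term is nonnegative and vanishes exactly when (2) holds. The second is nonnegative by the definition of $S_i$, and vanishes exactly when (1) holds on all used paths.

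The third is nonnegative because $\lambda_i-T(r)\le q_r$. As $S_i$ is strictly decreasing, it vanishes exactly when every used path of each source $i$ has cost $\lambda_i$. Since $\lambda\le m(p)$, this is equivalent to (3) together with $\lambda=m(p)$. □

**Lemma 5:** A split equilibrium always exists.

*Proof:* Let
$$Y(p)=\sum_i\operatorname{conv}\big\{D_i(p^Tr)\,r:\ r\in\mathcal H^i,\ p^Tr+T(r)=m_i(p)\big\}.$$
This correspondence has a closed graph and nonempty convex values in the box $[0,\sum_iM_i]^L$. Choose $K>0$ with $\sum_iD_i(K)<\min_lc_l$. Kakutani's theorem gives $(p,y)$ such that $y\in Y(p)$ and $p$ maximizes $p^T(y-c)$ over $[0,K]^L$.

If $p_l=K$, every path through $l$ has price at least $K$. Then $y_l<c_l$, which forces $p_l=0$, a contradiction. Hence $p_l<K$, and so $y_l\le c_l$, with equality when $p_l>0$. The convex coefficients that represent $y\in Y(p)$ are the required weights $w$. □

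*Proof of Theorem 1:* The inequalities in part 1 follow from Lemma 4, because single-path pairs are allocations. For the equality, take a split equilibrium from Lemma 5 and put $\lambda=m(p)$. Part 2 is the equality case of Lemma 4 for single-path pairs, combined with part 1.

For part 3, it remains to show that the infimum defining $\Gamma$ is attained. For fixed $p$, the constraint in (5) is $\lambda\le m(p)$, and the best choice is $\lambda=m(p)$ because $S_i$ is decreasing. Thus
$$\Gamma=\min_{R\in\mathcal R_s}\inf_{p\ge0}G_R(p),\qquad G_R(p)=c^Tp+\sum_iS_i\big(m_i(p)-T(r^i)\big)-V(R). \tag{8}$$
Fix $R$ and feasible rates $x^\circ$ with $Rx^\circ\le c/2$. We have
$$S_i\big(m_i(p)-T(r^i)\big)\ge S_i(p^Tr^i)\ge U_i(x_i^\circ)-x_i^\circ\,p^Tr^i.$$
Therefore $G_R(p)\ge c^Tp/2+\sum_iU_i(x_i^\circ)-V(R)$. The continuous function $G_R$ thus attains its minimum on $p\ge0$. Since $\mathcal R_s$ is finite, part 3 follows from part 2.

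If $b=0$, then $P_s(\lambda)=V_{\rm sp}-\sum_iS_i(\lambda_i)$ and $P_m(\lambda)=V_{\rm mp}-\sum_iS_i(\lambda_i)$. Also
$$\inf_\lambda\Big(Q(\lambda)+\sum_iS_i(\lambda_i)\Big)=\min_{p\ge0}\Big(c^Tp+\sum_iS_i(m_i(p))\Big)=V_{\rm sd}.$$
Hence $\Gamma=V_{\rm sd}-V_{\rm sp}$, and part 1 gives $V_{\rm sd}=V_{\rm mp}$. □

*Proof of Theorem 2:*

*Step 1: Weak duality.* Suppose $(R,x)$ is feasible with $R\in\mathcal R_m$, $p\in\Pi$, and $C(R,x)\le m(p)$. Since $r^i$ is a convex combination of paths,
$$\frac{\alpha_i}{x_i}+T(r^i)\le m_i(p)\le p^Tr^i+T(r^i). \tag{9}$$
Thus $\alpha_i\le x_ip^Tr^i$. Summing gives $\bar\alpha\le p^TRx\le p^Tc=\bar\alpha$. All these inequalities, including those in (9), are therefore equalities. So $C(R,x)=m(p)$, and (1)–(3) hold.

*Step 2: Conclusions.* At an equilibrium, (1) gives $\alpha_i=x_ip^Tr^i$, since peak rates are inactive. Then (2) gives $p\in\Pi$ and (3) gives $C(R,x)=m(p)$. With Step 1, this proves part 1. Part 2 follows by applying Step 1 to $(R',x',p)$ and to $(R,x,p')$.

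In part 3, all $m_i(p)$ coincide. Both optima are attained, since $\Pi$ is compact and $C_i\to\infty$ as $x_i\to0$. Step 1 rules out $\max_iC_i<m_1(p)$, and shows that $\max_iC_i=m_1(p)$ yields an equilibrium. Conversely, an equilibrium gives this equality by part 1. □

*Proof of Theorem 3:* Let $(R^*,x^*)$ attain $V_{\rm mp}$, and put $q_i=p^Tr^i$. By (3), $q_i\le m_i(p)\le(p+\theta\tau)^Tr^{*i}$. Hence $\sum_iq_ix_i^*\le(p+\theta\tau)^Tc$. By (2), $\sum_iq_ix_i=p^Tc'\ge(1-\varepsilon)p^Tc$. By (1), $q_i\le U_i'(x_i)$, with equality unless $x_i=M_i\ge x_i^*$. Consequently
$$\sum_iU_i'(x_i)(x_i^*-x_i)\le\sum_iq_i(x_i^*-x_i)\le\theta\tau^Tc+\frac{\varepsilon}{1-\varepsilon}\sum_ix_iU_i'(x_i).$$
Concavity gives (6). For logarithmic utilities, the display reads
$$\sum_i\frac{\alpha_i}{\bar\alpha}\,\frac{x_i^*}{x_i}\le\frac1{1-\varepsilon}+\beta,$$
and Jensen's inequality gives (7).

Sharpness is trivial at $\beta=0$. Otherwise let $0<\eta<\beta$, and take one source with utility $\log x$ and inactive peak rate on two parallel links, with
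$$c=\Big(1,\frac{\beta-\eta}{1+2\eta}\Big),\qquad\theta\tau=(\eta,\,1+2\eta).$$
Then $\theta\tau^Tc=\beta$. Using link 1, with $x=1$ and $p=(1,0)$, is an equilibrium. Its loss is $\log(1+c_2)$, which tends to $\log(1+\beta)$ as $\eta\to0$. □

## IV. Existence Under Capacity Adjustment

The gap $\Gamma$ can be positive. We now show that, when sources are small, it vanishes at a nearby capacity vector. Capacities are only lowered, so the adjustment can be made through the target rates of AQM.

### A. Main Results

Measure the size of the sources by
$$\sigma=\max_i\ \max_{r\in\mathcal H^i}\ M_i\Big(\sum_l\frac{r_l}{c_l^2}\Big)^{1/2}.$$
If paths have at most $h$ links, then $\sigma\le\sqrt h\,\max_iM_i/\min_lc_l$, regardless of $N$ and $L$.

**Theorem 6:** Let $a>0$ and $b\ge0$.

1) If $\sigma<1/22$, there are capacities $c'$ with $(1-22\sigma)c\le c'\le c$ for which TCP/IP has an equilibrium.
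2) Let $h$ be a power of two and let $n\ge10h$ be an integer. There is a network with prescribed path sets, at most $h$ links per path, unit peak rates, all capacities equal to $n$, and $\sigma=\sqrt h/n$, that has no equilibrium for any $c'$ with $(1-\sigma/3)c\le c'\le(1+\sigma/3)c$.

Theorem 3 applies to the equilibrium of part 1 with $\varepsilon=22\sigma$. For logarithmic utilities, its weighted geometric mean rate is therefore within a factor $(1-22\sigma)^{-1}+\beta$ of the multipath optimum of the original network. No assumption on the gap is needed.

### B. Proofs

We use the following theorem of Guo, Fang, and Lu [16, Theorem 1.1]: *for any finitely many vectors $v_j\in\mathbb R^L$ with $\|v_j\|_2\le1$, there are signs $s_j\in\{\pm1\}$ with $\|\sum_js_jv_j\|_\infty<3\sqrt{2\pi}$.* Appendix A derives the following consequence.

**Lemma 7:** Let $v_{ir}\ge0$ be finitely many vectors with $\|v_{ir}\|_2\le\sigma$, and let $w_{ir}\ge0$ with $\sum_rw_{ir}=1$ for each $i$. There are indices $r^i$ with $w_{ir^i}>0$ such that
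$$\Big\|\sum_iv_{ir^i}-\sum_{i,r}w_{ir}v_{ir}\Big\|_\infty\le6\sqrt\pi\,\sigma<11\sigma.$$

*Proof of Theorem 6:*

*Part 1.* By Lemma 5, there is a split equilibrium $(w,x,p)$ for the capacities $(1-11\sigma)c$. Let $y$ be its load. Apply Lemma 7 to the vectors $v_{ir}=(x_{ir}r_l/c_l)_l$. Route source $i$ on the selected path $r^i$ at rate $x_{ir^i}$, and keep the prices $p$. Conditions (1) and (3) still hold, because $w_{ir^i}>0$.

The new load $y'$ satisfies $|y_l'-y_l|\le11\sigma c_l$. Hence $y'\le c$, and $y_l'\ge(1-22\sigma)c_l$ whenever $p_l>0$. Set $c_l'=y_l'$ if $p_l>0$, and $c_l'=c_l$ otherwise. Then (2) holds for $c'$.

*Part 2.* Let $E$ be an $h\times h$ Hadamard matrix, so its entries are $\pm1$ and $E^TE=hI$. Take $2h$ links $(l,\pm)$, all with capacity $n$ and the same static cost. Each link carries $2n$ *local* sources, with utility $\log x$, that use only this link. There are also $h$ *long* sources with utility $3h\log x$. Long source $i$ has two paths, indexed by $s_i\in\{\pm1\}$, consisting of the links $(l,s_iE_{li})$ for $l=1,\dots,h$. All peak rates are $1$.

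Suppose there is an equilibrium for capacities within $n\sigma/3=\sqrt h/3$ of $n$. Let $u_{l\pm}$ be the total local rate on link $(l,\pm)$. Since $u_{l\pm}\le1.1n<2n$, the local sources are below their peak rates, and $p_{l\pm}=2n/u_{l\pm}>0$. Every link is therefore saturated. This gives $u_{l\pm}\ge n-2h\ge0.8n$ and $p_{l\pm}\le2.5$. Each long source sees a price of at most $2.5h$, so it sends at rate $1$.

Let $s$ be the vector of path choices, and put
$$z=Es,\qquad e_l=c'_{l+}-c'_{l-},\qquad g_l=\frac{2n}{u_{l+}u_{l-}}.$$
The long sources put $z_l$ more load on $(l,+)$ than on $(l,-)$. Thus $u_{l+}-u_{l-}=e_l-z_l$, and
$$p_{l+}-p_{l-}=g_l(z_l-e_l).$$
Condition (3) for long source $i$ says that $\sum_ls_iE_{li}(p_{l+}-p_{l-})\le0$. Summing over $i$ gives $\sum_lg_lz_l(z_l-e_l)\le0$. By the Cauchy–Schwarz inequality, $\sum_lg_lz_l^2\le\sum_lg_le_l^2$.

Now $\max_lg_l/\min_lg_l\le(1.1/0.8)^2<2$ and $|e_l|\le2\sqrt h/3$. Hence
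$$h^2=\|z\|_2^2\le2\|e\|_2^2\le\tfrac89h^2,$$
a contradiction. □

## V. Limits of Optimization When $b>0$

For $b=0$, every equilibrium maximizes one fixed objective, and split equilibria are the primal-dual solutions of a concave program. We show that the first property fails for every $b>0$, and that split equilibria become hard to compute.

### A. Main Results

**Definition 8:** Weights $w$ and prices $p\ge0$, with rates $x_{ir}=D_i(p^Tr)$, form an *$\varepsilon$-equilibrium* if every used path of each source $i$ costs at most $m_i(p)+\varepsilon$, and
$$y_l\le(1+\varepsilon)c_l\ \text{ for all }l,\qquad y_l\ge(1-\varepsilon)c_l\ \text{ if }p_l>0. \tag{10}$$

By Lemma 5, an $\varepsilon$-equilibrium always exists.

**Theorem 9:** Fix $a,b>0$, rational in parts 2 and 3. The following hold even if every source has utility $\log x$, an inactive peak rate, and at most two paths, each with at most three links.

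1) There are a topology and static costs for which no function $\Phi(R,x)$, independent of $c$ and strictly increasing in each $x_i$, is maximized over feasible single-path pairs by every equilibrium for every $c$.
2) Finding a $10^{-5}$-equilibrium is PPAD-hard.
3) Deciding whether the TCP/IP iteration reaches an equilibrium from a given initial routing is PSPACE-hard.

Part 1 extends the negative result of [2] from aggregate utility to all such objectives, including nonseparable ones that depend on routes and on $\tau$. Part 2 also covers objectives that depend on $c$: no efficiently solvable optimization problem yields these equilibria unless all of PPAD is solvable in polynomial time. By part 3, convergence has no exact polynomial-time test unless P $=$ PSPACE.

Appendix C shows that the three conclusions also hold in directed graphs where every acyclic path is available.

### B. Proofs

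All three parts use one construction. A *switch from link $A$ to link $B$* has two private links $Z$ and $F$, and $k$ identical sources. Each of these sources has a *short* path $\{Z,A,B\}$ and a *long* path $\{F,B\}$. Link $Z$ has capacity $c_Z$ and carries $n$ further sources that use only $Z$. Link $F$ has capacity $2$.

We set $\theta\tau_F=2+\Delta$, where $\Delta>0$ is a parameter, and $\theta\tau_l=1$ on all other links. The load on $F$ is at most that on $B$, which will never exceed $5/4$. Hence $p_F=0$, and
$$\text{cost(short)}-\text{cost(long)}=p_Z+p_A-\Delta. \tag{11}$$
The price of $B$ cancels from (11), although the choice of path changes the load on $B$. A switch therefore transmits a signal in one direction.

*Proof of Theorem 9, part 1:* Take links $A$ and $B$ of capacity $\gamma\in[1,5/4]$. Add one switch from $A$ to $B$ and one from $B$ to $A$, each with $k=1$, $c_Z=2$, $n=4$, and $\Delta=2.6$.

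If both switches use their short paths, all rates are $0.4$, with $p_Z=2.5$ and $p_A=p_B=0$. Then (11) equals $-0.1$, so this is an equilibrium. It does not depend on $\gamma$.

If both use their long paths, the two switching sources have rate $\gamma$ and the others have rate $1/2$, with $p_Z=2$ and $p_A=p_B=1/\gamma$. Then (11) is at least $0.2$, so this is also an equilibrium.

If both equilibria maximize $\Phi$ for every $\gamma$, then the value of $\Phi$ at the second one does not depend on $\gamma$. This contradicts strict monotonicity. □

For the other two parts, start from a directed graph with in-degrees and out-degrees at most two, and a threshold $t_{uv}\in\{1.4,1.5,1.6\}$ on each arc. Build a network as follows.

- For each node $v$, create links $A_v$ and $B_v$ of capacity $1$, one source with the single path $\{A_v\}$, and one with the single path $\{B_v,A_v\}$.
- For each arc $uv$, create a switch from $A_u$ to $B_v$ with $k=10$, $c_Z=10^3$, $n=10^6$, and $\Delta=1000+t_{uv}$.

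The numbers of links and sources are linear in the size of the graph. Write $\pi_v$ for the price of $A_v$. Give $v$ the value $1$ if $\pi_v\ge1.7$, the value $0$ if $\pi_v\le1.3$, and the value $\bot$ otherwise. The next lemma is proved in Appendix B.

**Lemma 10:** Suppose $x_{ir}=D_i(p^Tr)$ and (10) holds with $\varepsilon=10^{-5}$.

1) If $\pi_u\ge t_{uv}+0.1$, the long path of switch $uv$ is cheaper by at least $0.07$. If $\pi_u\le t_{uv}-0.1$, its short path is cheaper by at least $0.07$.
2) If all switches into $v$ use only short paths, then $v$ has value $1$. If some switch into $v$ uses only its long path, then $v$ has value $0$.

*Proof of Theorem 9, part 2:* In Pure-Circuit, one must assign values in $\{0,1,\bot\}$ to the nodes of a circuit, which may have cycles, subject to these gates.

- A NOR gate has two inputs and a NOT gate has one. The output must be $1$ if all inputs are $0$, and must be $0$ if some input is $1$.
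- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete, even when each node is the output of exactly one gate and the input of exactly one gate [19, Corollary 2.3].

For a NOR or NOT gate, draw an arc of threshold $1.5$ from each input to the output. For a PURIFY gate with input $u$ and outputs $v,v'$, add a node $u'$ and arcs $uu'$, $u'v$, $u'v'$ with thresholds $1.5$, $1.4$, $1.6$. All in-degrees and out-degrees are at most two.

Take any $10^{-5}$-equilibrium of the resulting network. A path that is more expensive by $0.07$ is unused. By Lemma 10, a node therefore has value $1$ if all its predecessors have value $0$, and value $0$ if some predecessor has value $1$. This verifies the NOR and NOT gates, and shows that a PURIFY gate copies a Boolean input.

Finally, in a PURIFY gate, if $\pi_{u'}\ge1.5$ then $v$ has value $0$, and if $\pi_{u'}\le1.5$ then $v'$ has value $1$. One output is thus always Boolean, and the values solve the instance. □

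*Proof of Theorem 9, part 3:* Use the threshold $1.5$ on all arcs, and start the ten sources of each switch on a common path. Conditions (1)–(2) imply the hypothesis of Lemma 10. By induction, every node has a Boolean value in every period, and switch $uv$ is on its long path in period $t+1$ exactly when $u$ has value $1$ in period $t$. So each node is updated to the NOR of its predecessors. If all in-degrees are positive, the initial routing can realize any initial values. The iteration reaches an equilibrium exactly when the values are eventually constant.

Take a deterministic polynomial-space machine that always halts, with initial configuration $\xi$. Let $f$ be its successor map on configurations, modified so that accepting configurations are fixed and rejecting ones flip an extra bit forever. The orbit of $\xi$ is eventually constant if and only if the machine accepts.

Encode each bit together with its complement. In polynomial time we can then construct a circuit for $f$ from AND, OR, and COPY gates, with fan-in and fan-out at most two, whose wires join consecutive layers. Replace each layer by two layers of NOR and NOT gates, using
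$$u\wedge v=\mathrm{NOR}(\neg u,\neg v),\qquad u\vee v=\neg\,\mathrm{NOR}(u,v),\qquad u=\neg\neg u.$$
Let $d$ be the resulting depth, and identify the output layer with the input layer $0$. Initialize layers $0,\dots,d-1$ with their values on input $\xi$.

Layer $j<d$ keeps its initial value through period $j$. It follows that layer $0$ holds $f^{\lceil t/d\rceil}(\xi)$ in period $t$. The other layers are delayed functions of layer $0$. Hence the values are eventually constant if and only if the machine accepts. □

## VI. Conclusion

The duality-gap criterion of [1] extends to every link cost with positive weight on prices, once the objective includes a suitable route penalty. For logarithmic utilities with inactive peak rates, equilibria are Pareto optimal in path costs and lose at most $\bar\alpha\log(1+\beta)$ in utility. When sources are small, a relative capacity reduction of at most $22\sigma$ makes an equilibrium exist, and this order is optimal for prescribed path sets.

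Some questions remain. Theorem 6 does not assert that the equilibrium it provides is stable, and Theorem 9 leaves room for broad sufficient conditions for stability. We also do not know whether the hardness results persist when all sources share a destination, or whether the factor $\sqrt h$ is necessary when all paths of a graph are available.

## Appendix

### A. Proof of Lemma 7

Suppose first that all weights are multiples of $2^{-k}$, where $k\ge1$. For each $i$, the number of weights $w_{ir}$ that are odd multiples of $2^{-k}$ is even, because the weights sum to $1$. Pair these indices. Since the vectors are nonnegative, each pair $(r,r')$ satisfies $\|v_{ir}-v_{ir'}\|_2\le\sqrt2\,\sigma$.

Apply the theorem of [16] to all these differences, over all $i$ at once. According to the sign of a pair, move weight $2^{-k}$ from one member to the other. The weights remain nonnegative with sum $1$, no zero weight becomes positive, and all weights become multiples of $2^{-(k-1)}$. The vector $\sum_{i,r}w_{ir}v_{ir}$ changes by at most $2^{-k}\cdot6\sqrt\pi\,\sigma$ in each coordinate.

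Repeat until the weights are integers. The total change is at most $6\sqrt\pi\,\sigma$.

General weights are limits of dyadic weights with the same support. Some selection $(r^i)$ occurs infinitely often along such a sequence, and it satisfies the bound in the limit. □

### B. Proof of Lemma 10

Every rate is at most the reciprocal of its path price. A source that puts all its weight on one path has rate at most $1+\varepsilon$, by (10): it either crosses a link of capacity $1$, or is one of $10^6$ identical sources on a link $Z$. Its peak rate does not bind, so its rate equals the reciprocal of its path price. In particular, all prices $p_Z$ and $\pi_v$ are positive.

On a link $Z$ we therefore have
$$\frac{10^6}{p_Z}\le y_Z\le\frac{10^6+10}{p_Z},\qquad 999.99\le y_Z\le1000.01.$$
Hence $|p_Z-1000|\le0.03$, and part 1 follows from (11). Moreover, each switch sends at most $10/p_Z<0.011$ along its short path.

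Suppose all switches into $v$ use only short paths. The source on $\{B_v,A_v\}$ sends no faster than the source on $\{A_v\}$, so its rate is at most $(1+\varepsilon)/2$. The load on $B_v$ is then below $0.51+0.022<1-\varepsilon$, so $B_v$ has price zero. Both sources have rate $1/\pi_v$, which gives $\pi_v\ge2/(1+\varepsilon)>1.7$.

Suppose instead that some switch into $v$ uses only its long path. Then $10/p_{B_v}\le1+\varepsilon$, so the source on $\{B_v,A_v\}$ has rate below $0.101$. At most two switches cross $A_v$, and the load on $A_v$ is at least $1-\varepsilon$. Thus
$$1/\pi_v\ge1-\varepsilon-0.101-0.022>0.87,$$
and $\pi_v<1.3$. □

### C. Making All Paths Available

Represent the links of Section V by vertex-disjoint arcs, except that the links $Z$ and $F$ of a switch share their tail. For each ordered pair of links that are consecutive on a prescribed path, in the order written, add a connector arc from the head of the first to the tail of the second. Each source starts at the tail of its first link and ends at the head of its last.

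Give each connector $\theta\tau_l=1$ and capacity $2000$. Its load is at most that of the preceding link, so its price is zero. Increase $\theta\tau_F$ by $1$, so that (11) is unchanged.

Any other acyclic path of a source contains all the original links of one of its prescribed paths, and has strictly more arcs. It costs at least $1$ more and is never selected. The proofs of Theorem 9 therefore apply unchanged. □
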